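\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[linktocpage]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{informal}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

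\title{Weight sharing without locality:\\ an exponential gap between large and small filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that weight sharing cannot substitute for locality in networks trained by gradient descent. There is a classification problem on $n$ pixels which a convolutional network with filters of constant size learns in polynomial time, while any network whose first layer has full-size filters needs $e^{\Omega(n)}$ examples of noisy online SGD, whatever its depth, width, activations and loss. More generally, if a transitive symmetry group leaves $r$ free parameters per filter, the cost lies between $e^{\Omega(r)}/n$ and $n^{O(r)}$. Without gradient noise, the gap remains superpolynomial under the learning with errors assumption. A second problem gives an unconditional gap of $O(1)$ against $\Omega(n/\log n)$ examples, with no limit on training time. The lower bounds share one cause: training is unaffected by the orthogonal elements of the algebra of equivariant maps, and most of these destroy the notion of a pixel.
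\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}
A convolutional layer differs from a fully connected one in two ways. Its weights are shared across positions, and its filters are small. Only the first is a consequence of symmetry: an equivariant linear map is a convolution \cite{KT18}, but its filter may cover the whole domain.

The theory of trained networks has mostly introduced these properties in one order. Locally connected networks outperform fully connected ones, and convolutional networks in turn outperform locally connected ones \cite{LZA21,WW23,LKW24}. The weaker model in each comparison has no weight sharing. This leaves open the remaining comparison: \emph{once weights are shared, how much does locality matter?}

The question is not one of expressivity, since a large filter can represent any small one. Results for convolutional kernel methods do not settle it either, since a trained network might discover small filters by itself. In practice this discovery appears difficult. Large filters are helped by a parallel branch of small ones \cite{DZH22}, or by a decay imposed by hand \cite{LCZ23}. The following example identifies an obstacle.

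\begin{example}
\label{ex-allpass}
Let the first layer of a network convolve a signal $z\in\R^n$ with circular filters of length $n$. An \emph{all-pass filter} $u$ is a real convolution whose Fourier multipliers have modulus one. Replace every input $z$ by $u*z$, and every first-layer filter $w$ by $w*u^{-1}$. The output of the layer is unchanged. The substitution is an isometry of parameter space, so it also preserves Gaussian initialization and gradient descent. Thus the network learns from filtered data exactly as well as from the original data. However, a typical $u$ spreads each pixel over the whole domain. A local pattern is therefore no easier to learn than its exponentially many non-local versions.
\end{example}

\subsection{Summary of results}
We allow any group $G$ acting transitively on $n$ pixels. A network is \emph{unconstrained} if its first layer ranges over all $G$-equivariant linear maps. Write $r$ for the number of parameters of one filter, so that $r=n$ for ordinary and group convolutions. We consider problems in which the input is white noise, and the label says whether one pixel, at an unknown position, has been drawn from a different law.

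\begin{informal}[informal]
There is one such problem on $\R^n$, the same for every $G$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item A $G$-invariant network with $s$ parameters per local filter learns it by noisy online SGD with $n^{O(s)}$ examples and time (Theorem \ref{thm-upper}).
\item Every unconstrained network trained by noisy online SGD needs $e^{\Omega(r)}/n$ examples (Theorem \ref{thm-noisy}).
\item If learning with errors is hard and $r\ge n^{\Omega(1)}$, no unconstrained network learns it in polynomial time by SGD, even with exact gradients and repeated passes (Theorem \ref{thm-lwe}).
\end{enumerate}
\end{informal}

Taking $s=r$ in (i) shows that the exponent in (ii) is correct up to a factor $\log n$. For a second problem, detecting a bright pixel, we compare sample sizes with no restriction on noise or computation. Small convolutional filters need $O(1)$ examples, and full-size ones need $\Omega(n/\log n)$ (Theorem \ref{thm-samples}).

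The lower bounds put no restriction on the network after its first layer, and all layers may be trained. For convolutions they also cover Adam, when the filters are parameterized by their Fourier coefficients. They apply as well to ordinary $k\times k$ filters on images of period $k$, with $n=k^2$ (Example \ref{ex-cnn}).

Section \ref{sec-prelim} sets up the model, and Section \ref{sec-symmetry} studies the symmetries of training. The lower and upper bounds are proved in Sections \ref{sec-lower} and \ref{sec-upper}. Section \ref{sec-future} lists cases that our arguments do not reach.

\subsection{Related work}

\subsubsection{Locality and weight sharing}
Li, Zhang and Arora \cite{LZA21} separate convolutional from fully connected networks by a quadratic factor in sample size. Wang and Wu \cite{WW23} and Lahoti et al.\ \cite{LKW24} place locally connected networks between the two, with polynomial gaps on each side. Malach and Shalev-Shwartz \cite{MS21} give a superpolynomial computational gap between convolutional and fully connected networks. Shalev-Shwartz, Shamir and Shammah \cite{SSS17} show that removing weight sharing can make optimization exponentially slower. None of these lower bounds concerns a network that shares its weights.

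For kernel methods the role of filter size is well understood. Invariance alone saves about a factor of the size of the group \cite{MMM21,BVB21}, whereas locality changes the effective dimension \cite{FCW21,MM22}. Mori and Weber \cite{MW26} give a recent treatment of the two properties. They also review work on online SGD in a teacher--student model with a filter extending over all patches, where weight sharing saves a factor equal to the number of patches.

Kiani et al.\ \cite{KLL24} prove superpolynomial statistical query lower bounds for classes of equivariant networks. These hold for all query algorithms of the relevant type, and so do not compare architectures. To our knowledge, ours is the first superpolynomial separation by filter size that holds for arbitrary trained networks with shared weights.

\subsubsection{Lower bounds from symmetry}
A symmetry of an algorithm turns one learning problem into a family of equally difficult ones. This principle is due to Ng \cite{Ng04}, and it underlies \cite{LZA21,WW23,LKW24}. Shamir \cite{Sha18} and Abbe and Boix-Adser\`a \cite{AB22} use it for computational lower bounds. We follow the latter in treating noisy training unconditionally, and exact training under a cryptographic assumption. Xiao and Pennington \cite{XP22} describe such symmetries for several standard architectures.

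Portilheiro \cite{Por22} observes that equivariant linear layers respect the whole group algebra, and that its additional invertible elements obstruct approximation and the identification of symmetries. We use this passage from a group to an algebra. Here the additional elements act on the training procedure, so they need not commute with the non-linearities.

Our hard distribution is a randomly translated version of the ``parallel pancakes'' of \cite{DKS17}, in the periodic form of \cite{BRST21}. The correlation argument is of statistical query type \cite{FGR17}. Its application to noisy gradients is related to \cite{KLN11,AKM21}. The reduction from learning with errors adapts that of Gupte, Vafa and Vaikuntanathan \cite{GVV22}. In the standard pancake problem the hidden direction is arbitrary. What we must show is that it can be confined to the impulse responses of all-pass filters.

\section{Preliminaries}
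\label{sec-prelim}
We define filters, then networks and their training, and finally the two learning problems. All maps are assumed measurable, and logarithms are natural.

\subsection{The algebra of filters}
Let a group $G$ act transitively on a set $X$ of $n$ pixels, and hence on $\R^X$, whose standard basis is $(e_x)$. A \emph{filter} is a matrix commuting with this action. The filters form an algebra $\cA$ which is closed under transposition. We give it the inner product
$$\inner{w}{w'}=\tfrac1n\tr(w^\top w').$$
By transitivity, the columns of a filter are permutations of one another, and so are its rows. Each has Euclidean norm $\|w\|$. In particular,
\begin{equation}
\label{eq-op}
\|w\|_\op\le\sqrt n\,\|we_x\|\qquad\text{for every }x\in X.
\end{equation}
We write $|w|_{\max}$ for the largest absolute value of an entry.

The dimension $r\le n$ of $\cA$ is the number of orbits of $G$ on $X\times X$. The normalized indicator matrices of these orbits form an orthonormal basis $B_1=I,B_2,\dots,B_r$. When $G$ acts on itself, $r=n$, and the coordinates in this basis are the usual entries of a convolutional filter. A space of \emph{local filters of size $s$} is the span of $s$ of the $B_i$, including $B_1$. For instance, $3\times3$ filters on a periodic grid have $s=9$.

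Fix an orthogonal decomposition $\R^X=V_1\oplus\dots\oplus V_d$ into irreducible real representations. Let $p_i\in\cA$ be the projection onto $V_i$, and let $D=\max_i\dim V_i$. Then $\|p_ie_x\|^2=\dim V_i/n$. By Schur's lemma over $\R$, each space $p_i\cA p_j$ has dimension at most $4$, so
\begin{equation}
\label{eq-d}
r\le4d^2.
\end{equation}
For an abelian group acting on itself, $D\le2$ and $d\ge n/2$.

\begin{definition}
The group of \emph{all-pass filters} is $\cU=\{u\in\cA:u^\top u=I\}$. Its subgroup of \emph{sign filters} is
$$\Sigma=\Big\{u_\epsilon=\sum_{i=1}^d\epsilon_ip_i:\epsilon\in\{\pm1\}^d\Big\}.$$
\end{definition}

\subsection{Networks and training}
\begin{definition}
An \emph{unconstrained network} has parameters $\omega=(w_1,\dots,w_M,\theta)$, with $w_j\in\cA$ and $\theta$ in a Euclidean space, and computes
$$F(\omega;z)=\Psi(\theta;w_1z,\dots,w_Mz)$$
for an arbitrary real-valued function $\Psi$. It classifies $z$ by the sign of $F$.
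\end{definition}

Biases and all later layers are part of $\Psi$. The only structural requirement is that the input enters through the \emph{responses} $w_jz$.

Fix any loss, as a function of the output and the label $y\in\{\pm1\}$. Backpropagation gives a derivative with respect to $\theta$, and a derivative $\lambda_j\in\R^X$ with respect to each response. These are functions of $\theta$, the responses and $y$. We use no other property of them, so any convention at points of non-differentiability is allowed. The gradient with respect to $w_j$ is the filter $\nabla_j$ defined by
\begin{equation}
\label{eq-grad}
\inner{\nabla_j}{w}=\lambda_j^\top wz\qquad\text{for all }w\in\cA.
\end{equation}
Write $\nabla(\omega;z,y)$ for the full gradient. The first layer as a whole, or any coordinates of $\theta$, may be frozen, in which case they are omitted from $\nabla$.

\begin{definition}
A \emph{gradient method} on examples $(z_i,y_i)_{i\le m}$ has fixed batches $J_1,\dots,J_T\subseteq\{1,\dots,m\}$, update rules $U_1,\dots,U_T$, and a random initial point $\omega_0$ independent of the data. It computes
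$$g_t=\sum_{i\in J_t}\clip_R\big(\nabla(\omega_{t-1};z_i,y_i)\big)+\sigma R\,\xi_t,\qquad \omega_t=U_t(\omega_0,g_1,\dots,g_t),$$
and returns $\omega_T$. Here $\clip_R$ is projection onto the ball of radius $R$, and the $\xi_t$ are independent standard Gaussian vectors. Clipping and noise may be omitted. The method is \emph{noisy online} if both are present, $\sigma>0$, and the batches are disjoint.
\end{definition}

For $u\in\cU$, define the linear isometry
$$\pi_u(w_1,\dots,w_M,\theta)=(w_1u^\top,\dots,w_Mu^\top,\theta).$$

\begin{definition}
Let $\cV$ be $\cU$ or $\Sigma$. A gradient method is \emph{$\cV$-symmetric} if, for each $u\in\cV$, the law of $\omega_0$ is invariant under $\pi_u$, and applying $\pi_u$ to all arguments of $U_t$ applies $\pi_u$ to its value. We say \emph{isotropic} for $\cU$-symmetric, and \emph{sign-symmetric} for the weaker property of being $\Sigma$-symmetric.
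\end{definition}

\begin{example}
Initialize the filters as centered isotropic Gaussians, independently of each other and of $\theta$. Then SGD is isotropic, with any step sizes, momentum, weight decay or averaging of iterates. The parameters $\theta$ may be updated by any rule that uses their own history.

Now take coordinates in a basis of $\cA$ assembled from orthonormal bases of the mutually orthogonal spaces $\cA p_i$. For an abelian group acting on itself, these can be the real Fourier coefficients. Right multiplication by $u_\epsilon$ only changes the signs of coordinates. Hence Adam, RMSProp and AdaGrad in these coordinates are sign-symmetric, for any initialization with independent symmetric coordinates.
\end{example}

\subsection{Planted pixel problems}
Let $\nu$ be a square-integrable probability density with respect to $N(0,1)$. In the \emph{planted pixel problem} for $\nu$, the label $y$ is uniform on $\{\pm1\}$. If $y=-1$, the coordinates of $z\in\R^X$ are independent standard Gaussians. If $y=1$, one uniformly chosen coordinate is instead drawn from $\nu$. The problem is invariant under all permutations of $X$, so every $G$ is a correct prior. We use two choices of $\nu$.

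The \emph{spike problem} plants $N(\mu,1)$, where $\mu=4\sqrt{\log n}$. That is, $\nu(t)=e^{\mu t-\mu^2/2}$.

The \emph{comb problem} plants a pixel that lies very close to the grid $\frac1n\Z$. Let
$$\psi_\beta(t)=\frac{1}{\beta\sqrt{2\pi}}\sum_{j\in\Z}e^{-(t-j)^2/(2\beta^2)}=\sum_{k\in\Z}e^{-2\pi^2\beta^2k^2}e^{2\pi ikt}$$
be the density of $N(0,\beta^2)$ modulo one. We take $\beta=n^{-2}$ and $\nu(t)=\psi_\beta(nt)/Z$, where $Z$ is the normalizing constant. The Fourier series shows that $Z\ge1$ and $\psi_\beta\le\psi_\beta(0)\le1+1/(\beta\sqrt{2\pi})$. Thus $\nu\le n^2$ for $n\ge2$.

\section{Hidden symmetries of training}
\label{sec-symmetry}
We first make Example \ref{ex-allpass} precise. We then show that few all-pass filters keep a pixel localized, and deduce that the filtered problems are nearly uncorrelated.

\subsection{Invariance of the error}
Let $P_u$ be the law of $(uz,y)$ when $(z,y)$ comes from a planted pixel problem, so that $P_I$ is the problem itself. Write $\err_u(f)$ for the error of a classifier $f$ under $P_u$.

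\begin{proposition}
\label{prop-blind}
Train an unconstrained network by a $\cV$-symmetric method on independent examples from $P_u$, and let $f$ be the resulting classifier. The law of $\err_u(f)$ is the same for all $u\in\cV$.
\end{proposition}
\begin{proof}
The responses at $(\pi_u\omega;uz)$ equal those at $(\omega;z)$. Hence so do the output, the derivative in $\theta$, and the $\lambda_j$. By (\ref{eq-grad}),
$$\lambda_j^\top w(uz)=\inner{\nabla_j}{wu}=\inner{\nabla_ju^\top}{w},$$
and so $\nabla(\pi_u\omega;uz,y)=\pi_u\nabla(\omega;z,y)$. Clipping commutes with $\pi_u$.

Given a run on $P_I$, construct a second run with examples $(uz_i,y_i)$, initial point $\pi_u\omega_0$ and noise $\pi_u\xi_t$. It has the law of a run on $P_u$. By induction its iterates are $\pi_u\omega_t$. Since $F(\pi_u\omega_T;uz)=F(\omega_T;z)$, the two runs have the same error.
\end{proof}

\subsection{Most all-pass filters are not local}
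All probabilities and integrals over $\cU$ or $\Sigma$ refer to normalized Haar measure.

\begin{lemma}
\label{lem-spread}
Set $h=r/3$ if $\cV=\cU$, and $h=d$ if $\cV=\Sigma$. Then
\begin{equation}
\label{eq-packing}
\PP_{u\in\cV}\Big(|u|_{\max}>1-\frac1{40n}\Big)\le2n\,2^{-h}.
\end{equation}
Moreover, for every $t>0$,
\begin{equation}
\label{eq-hoeffding}
\PP_{u\in\Sigma}\big(|u|_{\max}>t\big)\le2n\,e^{-t^2n/(2D)}.
\end{equation}
\end{lemma}
\begin{proof}
We first find at least $2^h$ elements of $\cV$ whose pairwise distances in operator norm are at least $1/2$. The $2^d$ sign filters have pairwise distance $2$, which settles the case $\cV=\Sigma$.

For $\cV=\cU$, let $r_-$ be the dimension of the space of skew-symmetric filters. A symmetric element of $p_i\cA p_i$ is a multiple of $p_i$, because its eigenspaces in $V_i$ are subrepresentations. For $i<j$, the symmetric and skew-symmetric parts of $p_i\cA p_j\oplus p_j\cA p_i$ have equal dimension. Therefore $r\le d+2r_-$, and one of $d$ and $r_-$ is at least $r/3$. If it is $d$, we use the sign filters.

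Otherwise, take a maximal $1/2$-separated subset of the skew-symmetric filters of operator norm at most one. Comparing volumes shows that it has at least $2^{r_-}$ elements. The Cayley transform $C(w)=2(I-w)^{-1}-I$ maps it into $\cU$. This map does not decrease distances, since $\|I-w\|_\op\le\sqrt2$ and
$$w-w'=\tfrac12(I-w)\big(C(w)-C(w')\big)(I-w').$$

Call the separated elements $u_1,u_2,\dots$. If $E\subseteq\cV$ has diameter less than $1/2$, then for each $u\in\cV$ at most one of the $uu_j$ lies in $E$. Averaging over $u$ shows that $E$ has measure at most $2^{-h}$.

Fix a pixel $x_0$. The event in (\ref{eq-packing}) is a union of $2n$ sets, according to the position $x$ and the sign of a large entry in column $x_0$. On each set, $\|ue_{x_0}\mp e_x\|^2<1/(20n)$. By (\ref{eq-op}), each set has diameter at most $2/\sqrt{20}<1/2$. This proves (\ref{eq-packing}).

Finally, an entry of $u_\epsilon$ is $\sum_i\epsilon_i(p_i)_{xx_0}$. We have $|(p_i)_{xx_0}|\le\dim V_i/n$ by Cauchy--Schwarz, so $\sum_i(p_i)_{xx_0}^2\le D/n$. Hoeffding's inequality and a union bound over $x$ give (\ref{eq-hoeffding}).
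\end{proof}

\subsection{Correlations between filtered problems}
Let $Q$ be the null distribution, in which $z$ is standard Gaussian and $y$ is an independent uniform label. Inner products of functions of $(z,y)$ are taken in $L^2(Q)$. The density of $P_u$ with respect to $Q$ is $1+\Delta_u$, where
$$\Delta_u(z,y)=\mathbf 1\{y=1\}\,\frac1n\sum_{x\in X}\big(\nu(z^\top ue_x)-1\big).$$
For a classifier $f$ with values in $\{\pm1\}$,
\begin{equation}
\label{eq-err}
\err_u(f)=\tfrac12-\tfrac12\inner{yf}{\Delta_u}.
\end{equation}
Let $\kappa(\rho)$ be the covariance of $\nu(N)$ and $\nu(N')$, for jointly Gaussian standard variables $N,N'$ with correlation $\rho$. Then
$$\inner{\Delta_u}{\Delta_v}=\chi(u^\top v),\qquad\text{where}\quad\chi(u)=\frac1{2n^2}\sum_{x,x'\in X}\kappa(u_{xx'}).$$

\begin{lemma}
\label{lem-corr}
Fix $t>0$, and suppose that $|\chi(u)|\le B$ whenever $u\in\cV$ and $|u|_{\max}\le t$. Let $\eta=\PP_{u\in\cV}(|u|_{\max}>t)$ and $A=\chi(I)=\kappa(1)/(2n)$. For every $\phi\in L^2(Q)$:
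\begin{enumerate}[label=(\roman*)]
\item $\E_u\inner{\phi}{\Delta_u}^2\le(B+\eta A)\|\phi\|^2$;
\item if $\|\phi\|\le1$ and $B\le1/8$, then $\PP_u(\inner{\phi}{\Delta_u}\ge1/2)\le8\eta A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $c$ be a bounded real function on $\cV$. We split pairs $(u,v)$ according to whether $|u^\top v|_{\max}\le t$. On the exceptional pairs we use $|\chi|\le A$ and $|c(u)c(v)|\le(c(u)^2+c(v)^2)/2$. For either variable fixed, the exceptional set has measure $\eta$. Hence
$$\Big\|\int c(u)\Delta_u\,du\Big\|^2\le B\Big(\int|c|\Big)^2+\eta A\int c^2.$$
For (i), take $c(u)=\inner{\phi}{\Delta_u}$ and pair with $\phi$, obtaining $(\int c^2)^2\le\|\phi\|^2(B+\eta A)\int c^2$. For (ii), take the indicator of the event in question. If its measure is $p$, then $p^2/4\le Bp^2+\eta Ap$.
\end{proof}

\section{Lower bounds for unconstrained filters}
\label{sec-lower}
We treat in turn noisy online training, exact training in polynomial time, and training with unlimited computation.

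\subsection{Noisy online training}
\begin{theorem}
\label{thm-noisy}
Let $n\ge8$. Train any unconstrained network on $m$ examples of the comb problem by a noisy online method. Set $h=r/3$ if the method is isotropic, or $h=d$ if it is sign-symmetric. The resulting classifier satisfies
$$\E\,\err_I(f)\ge\frac12-(m+1)\,n\,2^{-h/2}e^{1/(2\sigma^2)}.$$
In particular, an isotropic method with $\sigma\ge3/\sqrt r$ has
$$\E\,\err_I(f)\ge\frac12-(m+1)\,n\,e^{-r/18}.$$
\end{theorem}
\begin{proof}
We begin with the correlations. Write $\psi_\beta(nt)=1+H(t)$ and $c_k=e^{-2\pi^2\beta^2k^2}$. If $N,N'$ have correlation $\rho$, then
$$\E\,H(N)H(N')=\sum_{k,l\ne0}c_kc_l\,e^{-2\pi^2n^2(k^2+l^2+2\rho kl)}.$$
Suppose $|\rho|\le1-1/(40n)$, so that $k^2+l^2+2\rho kl\ge(k^2+l^2)/(40n)$. Both the displayed sum and $(\E H(N))^2$ then lie between $0$ and
$$\Big(\sum_{k\ne0}e^{-\pi^2nk^2/20}\Big)^2\le9e^{-\pi^2n/10}\le2^{-n}.$$
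As $Z\ge1$, we obtain $|\kappa(\rho)|\le2^{-n}$. Also $\kappa(1)\le\sup\nu\le n^2$. We may thus apply Lemma \ref{lem-corr} with $B=2^{-n}$, $A\le n/2$, and $\eta$ bounded by (\ref{eq-packing}). Since $h\le n$,
\begin{equation}
\label{eq-delta}
\E_u\inner{\phi}{\Delta_u}^2\le\delta\|\phi\|^2\quad\text{for all }\phi,\qquad\text{where }\delta=2n^22^{-h}.
\end{equation}

Next consider a single noisy gradient. Let $q(z,y)$ be a fixed vector-valued function with $\|q\|\le1$ everywhere, and let $\xi$ be standard Gaussian. Given $(z,y)$, the density of $q(z,y)+\sigma\xi$ at $v$, relative to $N(0,\sigma^2I)$, is
$$L_v(z,y)=\exp\Big(\frac{v^\top q(z,y)}{\sigma^2}-\frac{\|q(z,y)\|^2}{2\sigma^2}\Big).$$
For $v\sim N(0,\sigma^2I)$ we have $\E_vL_v(z,y)^2\le e^{1/\sigma^2}$. The total variation distance between the laws of $q+\sigma\xi$ under $P_u$ and under $Q$ is $\frac12\E_v|\inner{L_v}{\Delta_u}|$. By Cauchy--Schwarz and (\ref{eq-delta}), its average over $u$ is at most
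\begin{equation}
\label{eq-step}
\tfrac12\big(\delta\,\E_v\|L_v\|^2\big)^{1/2}\le\tfrac12\sqrt\delta\,e^{1/(2\sigma^2)}.
\end{equation}

Now order the examples by batch, discarding any that are unused. In the $i$-th hybrid run, the first $i$ examples come from $Q$ and the others from $P_u$. Compare hybrids $i-1$ and $i$, where example $i$ is in batch $t$. In both, the history before step $t$ is generated under $Q$, so its law does not depend on $u$. Condition on this history, and put $q=R^{-1}\clip_R\nabla(\omega_{t-1};\cdot)$. The rest of either run is obtained from $q(z_i,y_i)+\sigma\xi_t$ by the same randomized map, because example $i$ is used nowhere else. The average distance between the two hybrids is therefore bounded by (\ref{eq-step}).

Summing over $i$, the laws of the output under $P_u$ and under $Q$ have average distance at most $\frac m2\sqrt\delta\,e^{1/(2\sigma^2)}$. A classifier trained under $Q$ is independent of $u$. By (\ref{eq-err}) and (\ref{eq-delta}), its average error is at least $\frac12-\frac12\sqrt\delta$. Thus, for $f$ trained under $P_u$,
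$$\E_u\E\,\err_u(f)\ge\frac12-\frac{m+1}{2}\sqrt\delta\,e^{1/(2\sigma^2)}.$$
By Proposition \ref{prop-blind}, the left side is the expected error on the original problem. The last assertion follows from $2^{-r/6}e^{r/18}\le e^{-r/18}$.
\end{proof}

\begin{remark}
The bound does not depend on the number of parameters or on $R$. The noise is added to the sum of the gradients in a batch. With batch size $b$, the noise in each coordinate of their average is only $\sigma R/b$. Any inverse polynomial level of noise relative to $R$ is thus covered at a polynomial batch size.
\end{remark}

\subsection{Exact training in polynomial time}
Without noise, SGD on a suitable network can simulate general learning algorithms \cite{AKM21}. We therefore use a computational assumption. A \emph{learning with errors} (LWE) sample with secret $\epsilon\in\{\pm1\}^d$, modulus $q$ and noise rate $\alpha$ is a pair $(a,b)$. Here $a$ is uniform on $\{0,1/q,\dots,(q-1)/q\}^d$, and $b=a^\top\epsilon+N(0,\alpha^2)$ modulo one. In a \emph{null} sample, $b$ is instead uniform on $[0,1)$ and independent of $a$.

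\begin{assumption}
\label{ass-lwe}
Fix any integer $C\ge1$. Let $\alpha=d^{-C}$, and let $q$ be the least odd integer that is at least $d^{C+1}$. Circuits of size polynomial in $d$ have negligible advantage in distinguishing LWE samples with a common uniform secret from null samples.
\end{assumption}

This is the binary-secret form of the standard LWE assumption with polynomial modulus \cite{Reg09}. Reductions from uniform to binary secrets are given in \cite{BLP13,Mic18}. As is customary, we suppress the rounding of real numbers to polynomially many bits. We call a network and method \emph{efficient} if randomized circuits of size polynomial in $n$ can simulate training and prediction with negligible error.

The next lemma encodes an LWE secret as a sign filter. It is proved in Appendix \ref{app-sampler}.

\begin{lemma}
\label{lem-sampler}
Suppose $d\ge n^{\Omega(1)}$. For a sufficiently large constant $C$, there is a polynomial-size procedure that converts $n^3$ samples into one pair $(z,y)$, with the following property. Up to total variation $e^{-\Omega(d)}$, the pair has law $P_{u_\epsilon}$ for the comb problem if the samples have secret $\epsilon$, and law $Q$ if they are null.
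\end{lemma}

\begin{theorem}
\label{thm-lwe}
Consider a sequence of transitive actions with $n\to\infty$ and $r\ge n^c$, for a constant $c>0$. Under Assumption \ref{ass-lwe}, every efficient unconstrained network and sign-symmetric method has expected error at least $1/2-n^{-\omega(1)}$ on the comb problem. This includes methods with no clipping or noise, and with repeated passes over the data.
\end{theorem}
\begin{proof}
By (\ref{eq-d}), $n^{c/2}/2\le d\le n$. Suppose the expected error with $m$ examples is at most $1/2-n^{-C'}$, for a constant $C'$ and infinitely many $n$. Use Lemma \ref{lem-sampler} to produce $m+1$ examples. Train on the first $m$, and accept if the last is classified correctly.

For every secret $\epsilon$, Proposition \ref{prop-blind} shows that we accept with probability at least $1/2+n^{-C'}-e^{-\Omega(d)}$. On null samples we accept with probability at most $1/2+e^{-\Omega(d)}$, since under $Q$ the label is independent of the input. This contradicts Assumption \ref{ass-lwe}.
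\end{proof}

\subsection{Unlimited computation}
\begin{theorem}
\label{thm-samples}
There is an absolute constant $c>0$ such that the following holds for all large $n$. Suppose an unconstrained network, trained by any sign-symmetric method on $m$ examples of the spike problem, has error at most $1/4$ with probability at least $1/2$. Then
$$m\ge\frac{c\,n}{D\log n}-3.$$
\end{theorem}
\begin{proof}
Here $\kappa(\rho)=e^{\mu^2\rho}-1$ with $\mu^2=16\log n$, so $A\le n^{15}$. For $|\rho|\le1/64$ we have $|\kappa(\rho)|\le\mu^2n^{1/4}|\rho|$. The absolute values of the entries of an orthogonal matrix sum to at most $n^{3/2}$. We can therefore take $t=1/64$ and $B=8n^{-1/4}\log n$ in Lemma \ref{lem-corr}, and $B\le1/8$ for large $n$. By (\ref{eq-hoeffding}) and (\ref{eq-err}), every fixed classifier $f$ satisfies
$$\PP_{u\in\Sigma}\big(\err_u(f)\le1/4\big)\le p,\qquad\text{where }p=16n^{16}e^{-n/(8192D)}.$$

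Draw $u$ uniformly from $\Sigma$, and consider two laws for $(u,f)$. In the first, $f$ is trained on $P_u$. In the second it is trained on $Q$. The event $\err_u(f)\le1/4$ has probability at least $1/2$ under the first law by Proposition \ref{prop-blind}, and at most $p$ under the second. By convexity, $\KL(P_u\|Q)\le\mu^2/4=4\log n$. The data processing inequality now gives
$$4m\log n\ge\tfrac12\log(1/p)-\log2,$$
which rearranges to the claim.
\end{proof}

\section{Upper bounds for local filters}
\label{sec-upper}
We show that one simple architecture learns both problems with local filters. It is enough to train its last layer. We then compare the upper and lower bounds.

\subsection{Learning with local filters}
Fix a space of local filters of size $s$. Draw $w_1,\dots,w_M$ from the standard Gaussian on this space, and $b_1,\dots,b_M$ uniformly from $[-2\mu,2\mu]$, all independently. As before, $\mu=4\sqrt{\log n}$. Let $\Lambda(t)=\max(0,1-|t|)$, which is a linear combination of three ReLUs. For a scale $\tau>0$, define
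\begin{equation}
\label{eq-local}
F(z)=\theta_0+\sum_{j=1}^M\theta_j\phi_j(z),\qquad\phi_j(z)=\max_{x\in X}\Lambda\Big(\frac{(w_jz)_x-b_j}{\tau}\Big).
\end{equation}
This is a convolution followed by an activation, global max pooling and a linear layer. We train the coefficients $\theta_j$ from zero by noisy online SGD on the hinge loss, with batch size one and $R=\sqrt{M+1}$. We return the average of the iterates.

\begin{theorem}
\label{thm-upper}
Let $n$ be sufficiently large and $\sigma\le1$. With a suitable width, scale and step size, this procedure has expected error at most $1/10$:
\begin{enumerate}[label=(\roman*)]
\item on the comb problem, with width, sample size and time $n^{O(s)}$;
\item on the spike problem, with width and sample size depending only on $s$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case we show that, with probability at least $0.99$ over the initialization, there is a set $J$ of at most $K$ neurons such that, as $n\to\infty$,
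\begin{equation}
\label{eq-good}
\PP\Big(\max_{j\in J}\phi_j(z)<\tfrac12\Bigm|y=1\Big)\to0,\qquad\sum_{j\in J}\E[\phi_j(z)\mid y=-1]\to0.
\end{equation}
We first explain why this suffices. The function $-1+4\sum_{j\in J}\phi_j$ has expected hinge loss $o(1)$. Its coefficient vector $\theta^*$ has squared norm at most $1+16K$. Since the features lie in $[0,1]$, clipping is inactive. The noisy subgradients are unbiased, with second moment at most $(M+1)+(M+1)^2\le(M+2)^2$.

With step size $\gamma$, expand the squared distance from each iterate to $\theta^*$ and sum over the $m$ steps. By convexity, the expected hinge loss of the average iterate exceeds that of $\theta^*$ by at most
$$\frac{1+16K}{2\gamma m}+\frac{\gamma(M+2)^2}{2}.$$
For the best $\gamma$ and some $m=O(KM^2)$, this is at most $1/20$. The hinge loss bounds the classification error, so the expected error is at most $0.01+0.05+o(1)$.

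It remains to find $J$. We will use that $(wz)_x$ has law $N(0,\|w\|^2)$ when $z$ is standard Gaussian.

\emph{The comb problem.} Set $\tau=n^{-5/2}$. For large $n$ there are $K\le3\mu n$ points of $\frac1n\Z$ in $[-\mu-1,\mu+1]$. Call neuron $j$ good for such a point $t$ if
$$\|w_j-I\|\le n^{-4}\qquad\text{and}\qquad|b_j-t|\le\tau/8.$$
The first condition holds if each of the $s$ coordinates is within $n^{-5}$ of its target, so it has probability at least $n^{-6s}$. The second has probability $\tau/(16\mu)\ge n^{-3}$. With $M=n^{6s+4}$, every point has a good neuron except with probability $Ke^{-n}$. Choose one for each point. These neurons are distinct, and they form $J$.

Consider a positive example with planted pixel $x$. Since $\nu\le n^2$, we have $|z_x|\le\mu$ except with probability $2n^{-6}$. At distance more than $\tau/4$ from $\frac1n\Z$, the density $\nu$ is $O(n^2e^{-n/32})$. Thus, with probability tending to one, $z_x$ is within $\tau/4$ of one of our points, and also $\|z\|\le n$. The corresponding neuron then has
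$$|(w_jz)_x-b_j|\le n^{-3}+\tau/4+\tau/8\le\tau/2,$$
so $\phi_j(z)\ge1/2$.

On a negative example, each response of a good neuron has density at most one. A union bound over pixels gives $\E\phi_j\le2n\tau$. The sum over $J$ is $O(\mu n^{-1/2})$, which proves (\ref{eq-good}).

\emph{The spike problem.} Set $\tau=\mu/2$. Call neuron $j$ good if $\|w_j-I\|\le1/16$ and $|b_j-\mu|\le\tau/8$. This has a positive probability depending only on $s$. A width depending only on $s$ therefore gives a good neuron with probability $0.99$. Let $J$ consist of this neuron, so $K=1$.

At a planted pixel its response is Gaussian, with mean within $\mu/16=\tau/8$ of $\mu$ and standard deviation at most $17/16$. As $\tau\to\infty$, the response is within $\tau/2$ of $b_j$ with probability tending to one. On a negative example, $\phi_j>0$ requires some response to exceed $b_j-\tau\ge7\mu/16$. This has probability at most
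$$n\exp\big(-\tfrac12(7\mu/17)^2\big)\le n^{-1/3}.$$
Again (\ref{eq-good}) holds.
\end{proof}

\subsection{The cost of unconstrained equivariance}
When $s=r$, the network (\ref{eq-local}) is unconstrained and its training is isotropic. Theorems \ref{thm-noisy} and \ref{thm-upper} then bound the same quantity from both sides.

\begin{corollary}
For a transitive group $G$ on $n$ pixels, let $m(G)$ be the least number of examples with which some unconstrained network, trained by an isotropic noisy online method with $\sigma=1$, reaches expected error $1/4$ on the comb problem. For all large $n$,
$$\frac{e^{r/18}}{4n}-1\le m(G)\le n^{O(r)}.$$
\end{corollary}
\begin{proof}
The lower bound is trivial for $r<9$, and otherwise follows from Theorem \ref{thm-noisy}. The upper bound is Theorem \ref{thm-upper}(i) with $s=r$.
\end{proof}

Equivariance alone thus makes the problem tractable when it leaves boundedly many parameters per filter, as for the symmetric group, where $r=2$. It fails to do so once $r/\log n\to\infty$.

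\begin{example}
\label{ex-cnn}
Take $G=X=(\Z/k\Z)^2$, so $n=r=k^2$ and $D\le2$. Tile an image of side at least $2k$ periodically with $z\in\R^X$. Consider an ordinary convolutional layer with $k\times k$ filters, stride one and no padding. Each of its outputs is an entry of some $w_jz$, and the repetition of entries can be absorbed into $\Psi$. Any network beginning with this layer is therefore unconstrained in our sense.

With Gaussian initialization and noisy online SGD at $\sigma=1$, every such network needs $e^{\Omega(k^2)}$ examples on the comb problem. With $3\times3$ filters, the network (\ref{eq-local}) needs only $k^{O(1)}$. On the spike problem the sample sizes are $\Omega(k^2/\log k)$ and $O(1)$. These comparisons hold in particular between two copies of (\ref{eq-local}) that differ only in filter size.

The same lower bounds hold for fully connected networks, which arise when $\Psi$ reads a single entry of each $w_jz$.
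\end{example}

\section{Future work}
\label{sec-future}
Our lower bounds rest on an exact symmetry, and several common design choices break it. These include a skip connection from the raw input, a parallel branch of small filters, and an initialization that decays with distance. This is consistent with the remedies of \cite{DZH22,LCZ23}, although we do not analyze those architectures. Adam applied to the spatial entries of a filter also falls outside our theorems. We do not know whether it can exploit this.

A second question concerns filters of intermediate size on non-periodic images. A convolution that maps the filters supported in a proper interval of $\Z/n\Z$ to themselves must be a scalar. Indeed, every shift in its support must preserve the interval. Our argument thus gives nothing in this setting, and a quantitative notion of approximate symmetry may be needed.

Finally, our exponents differ by a factor $\log n$. The sharp exponent may depend on more than $r$. The all-pass group of $\Z/n\Z$ has dimension about $n/2$, whereas that of $(\Z/2\Z)^k$ is finite.

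\appendix
\section{Proof of Lemma \ref{lem-sampler}}
\label{app-sampler}
We first convert a sample into a Gaussian vector, adapting \cite{GVV22}, and then use rejection sampling as in \cite{BRST21}. Since $n$ is polynomial in $d$, polynomial factors can be absorbed in $e^{-\Omega(d)}$. Choose $C$ so that $\alpha'=\alpha\sqrt{d+1}$ satisfies $\alpha'^2\le\beta^2/2$ for large $n$.

Fix a pixel $x_0$ and put $v_j=p_je_{x_0}$ for $j\le d$. These vectors are orthogonal, with $\|v_j\|^2\ge1/n$, and $u_\epsilon e_{x_0}=\sum_j\epsilon_jv_j$. For each $x\in X$, fix $g_x\in G$ with $g_xx_0=x$. The $v_j$ and the permutations $g_x$ are built into the procedure.

\emph{A Gaussian sample.} Given $(a,b)$, independently draw $t_j$ with density proportional to $\psi_\alpha(t-a_j)$ with respect to $N(0,n^2\|v_j\|^2)$. Rejection sampling does this in polynomial time, with exponentially small probability of failure. Since $n^2\|v_j\|^2\ge n$, the Fourier series of $\psi_\alpha$ shows that the normalizing constant is $1+O(e^{-n})$, uniformly in $a_j$. Set
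$$z=\sum_{j=1}^d\frac{t_j\,v_j}{n\|v_j\|^2}+z^\perp,$$
where $z^\perp$ is standard Gaussian on the orthogonal complement of the $v_j$. Then $t_j=n\,v_j^\top z$.

Write $c_k=e^{-2\pi^2\alpha^2k^2}$. Suppose the secret is $\epsilon$. Up to a factor $1+O(de^{-n})$, the density of $(z,b)$ with respect to the product of $N(0,I)$ and the uniform measure is
$$\E_a\Big[\psi_\alpha(b-a^\top\epsilon)\prod_{j=1}^d\psi_\alpha(t_j-a_j)\Big]=\sum_{l\in\Z}c_le^{2\pi ilb}\prod_{j=1}^d\ \sum_{k\equiv-l\epsilon_j\ (\mathrm{mod}\ q)}c_ke^{2\pi ikt_j}.$$
The terms with $k=-l\epsilon_j$ in every factor sum to
\begin{equation}
\label{eq-clwe}
\sum_{l\in\Z}c_l^{d+1}e^{2\pi il(b-\sum_j\epsilon_jt_j)}=\psi_{\alpha'}\big(b-n\,z^\top u_\epsilon e_{x_0}\big).
\end{equation}

To bound the other terms, let $\zeta=\sum_{|k|>q/2}c_k$. As $\alpha q\ge d$, we have $\zeta=e^{-\Omega(d^2)}$. Each residue class modulo $q$ contains exactly one $k$ with $|k|<q/2$. The omitted terms with $|l|<q/2$ therefore contribute at most $q((1+\zeta)^d-1)$ in absolute value. Those with $|l|>q/2$ contribute at most $\zeta(1+\zeta)^d$. Thus the law of $(z,b)$ is within $e^{-\Omega(d)}$ of the law with density (\ref{eq-clwe}).

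For a null sample, the same calculation has only the term $l=0$. Up to the same error, $z$ is then standard Gaussian and independent of the uniform variable $b$.

\emph{Rejection.} Let $\beta'=(\beta^2-\alpha'^2)^{1/2}$. Accept $z$ with probability $\psi_{\beta'}(b)/\psi_{\beta'}(0)$. We have $\psi_{\beta'}*\psi_{\alpha'}=\psi_\beta$ on $\R/\Z$. Under (\ref{eq-clwe}), the acceptance probability is therefore $Z/\psi_{\beta'}(0)$, and an accepted $z$ has density $\nu(z^\top u_\epsilon e_{x_0})$ with respect to $N(0,I)$. In the null case the acceptance probability is $1/\psi_{\beta'}(0)$, and an accepted $z$ is standard Gaussian. Since $\psi_{\beta'}(0)\le n^2$, one of $n^3$ attempts succeeds except with probability $e^{-n}$.

\emph{The labeled example.} Draw $y$ uniformly. If $y=-1$, output a fresh standard Gaussian vector. If $y=1$, output $g_xz$, for the first accepted $z$ and a uniform $x\in X$. Because $u_\epsilon$ commutes with $G$, we have $g_xu_\epsilon e_{x_0}=u_\epsilon e_x$. With secret $\epsilon$, the positive examples thus have density $\frac1n\sum_x\nu(z^\top u_\epsilon e_x)$, and the pair has law $P_{u_\epsilon}$. With null samples it has law $Q$. The accumulated error in either case is $e^{-\Omega(d)}$. \qed

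\begin{thebibliography}{BRST21}
\addcontentsline{toc}{section}{References}
\small
\bibitem[AB22]{AB22} E. Abbe and E. Boix-Adser\`a. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS, 2022.
\bibitem[AKM21]{AKM21} E. Abbe, P. Kamath, E. Malach, C. Sandon and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.
\bibitem[BLP13]{BLP13} Z. Brakerski, A. Langlois, C. Peikert, O. Regev and D. Stehl\'e. Classical hardness of learning with errors. STOC, 2013.
\bibitem[BRST21]{BRST21} J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. STOC, 2021.
\bibitem[BVB21]{BVB21} A. Bietti, L. Venturi and J. Bruna. On the sample complexity of learning under geometric stability. NeurIPS, 2021.
\bibitem[DKS17]{DKS17} I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
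\bibitem[DZH22]{DZH22} X. Ding, X. Zhang, J. Han and G. Ding. Scaling up your kernels to $31\times31$: revisiting large kernel design in CNNs. CVPR, 2022.
\bibitem[FCW21]{FCW21} A. Favero, F. Cagnetta and M. Wyart. Locality defeats the curse of dimensionality in convolutional teacher-student scenarios. NeurIPS, 2021.
\bibitem[FGR17]{FGR17} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM} 64(2), 2017.
\bibitem[GVV22]{GVV22} A. Gupte, N. Vafa and V. Vaikuntanathan. Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures. FOCS, 2022.
\bibitem[KLL24]{KLL24} B. Kiani, T. Le, H. Lawrence, S. Jegelka and M. Weber. On the hardness of learning under symmetries. ICLR, 2024.
\bibitem[KLN11]{KLN11} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? \emph{SIAM J. Comput.} 40(3), 2011.
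\bibitem[KT18]{KT18} R. Kondor and S. Trivedi. On the generalization of equivariance and convolution in neural networks to the action of compact groups. ICML, 2018.
\bibitem[LCZ23]{LCZ23} Y. Li, T. Cai, Y. Zhang, D. Chen and D. Dey. What makes convolutional models great on long sequence modeling? ICLR, 2023.
\bibitem[LKW24]{LKW24} A. Lahoti, S. Karp, E. Winston, A. Singh and Y. Li. Role of locality and weight sharing in image-based tasks: a sample complexity separation between CNNs, LCNs, and FCNs. ICLR, 2024.
\bibitem[LZA21]{LZA21} Z. Li, Y. Zhang and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? ICLR, 2021.
\bibitem[Mic18]{Mic18} D. Micciancio. On the hardness of learning with errors with binary secrets. \emph{Theory of Computing} 14(13), 2018.
\bibitem[MM22]{MM22} T. Misiakiewicz and S. Mei. Learning with convolution and pooling operations in kernel methods. NeurIPS, 2022.
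\bibitem[MMM21]{MMM21} S. Mei, T. Misiakiewicz and A. Montanari. Learning with invariances in random features and kernel models. COLT, 2021.
\bibitem[MS21]{MS21} E. Malach and S. Shalev-Shwartz. Computational separation between convolutional and fully-connected networks. ICLR, 2021.
\bibitem[MW26]{MW26} F. Mori and M. Weber. The role of locality and weight sharing in convolutional neural networks. arXiv:2610.30118, 2026.
\bibitem[Ng04]{Ng04} A. Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. ICML, 2004.
\bibitem[Por22]{Por22} V. Portilheiro. A tradeoff between universality of equivariant models and learnability of symmetries. arXiv preprint, 2022.
\bibitem[Reg09]{Reg09} O. Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM} 56(6), 2009.
\bibitem[Sha18]{Sha18} O. Shamir. Distribution-specific hardness of learning neural networks. \emph{JMLR} 19, 2018.
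\bibitem[SSS17]{SSS17} S. Shalev-Shwartz, O. Shamir and S. Shammah. Weight sharing is crucial to successful optimization. arXiv preprint, 2017.
\bibitem[WW23]{WW23} Z. Wang and L. Wu. Theoretical analysis of the inductive biases in deep convolutional networks. NeurIPS, 2023.
\bibitem[XP22]{XP22} L. Xiao and J. Pennington. Synergy and symmetry in deep learning: interactions between the data, model, and inference algorithm. ICML, 2022.
\end{thebibliography}
\end{document}
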